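# Exact sampling of multi-type spanning forests for arbitrary connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-type spanning forests play for the magnetic Laplacian the role that uniform spanning trees play for the combinatorial Laplacian. Their Wilson-type sampler, CyclePopping, requires that no cycle of the graph have a holonomy angle beyond $\pm\pi/2$. We remove this restriction. For every $\mathrm U(1)$-connection on $n$ nodes, we obtain an exact sample from $O(\log n)$ runs of CyclePopping on average. The expected running time is within a factor $O(\log n)$ of the trace formula known in the restricted case, and no linear system is solved. The method applies to any Markov kernel with cycle weights in $[0,2]$. It thus covers signed graphs, $\mathrm{SU}(2)$-connections, volume sampling for matrices with two nonzero entries per row, and permutations weighted by a nonnegative diagonally dominant matrix. The main step is a coalescence bound for coupling from the past, in a regime where the usual first-moment estimate is critical.

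## 1 Introduction

Take a connected simple graph with $n$ nodes, $m$ edges and edge weights $w_{uv}>0$. A $\mathrm U(1)$-connection gives each oriented edge a unit complex number $\phi_{uv}=\overline{\phi_{vu}}$. Its magnetic Laplacian is
$$\Delta=\sum_{\text{edges }uv}w_{uv}(\mathbf e_u-\phi_{uv}\mathbf e_v)(\mathbf e_u-\phi_{uv}\mathbf e_v)^*.$$
Fix $q\ge0$ such that $\Delta+q\mathbb I$ is nonsingular. A *multi-type spanning forest* (MTSF) is a spanning subgraph in which every component is a rooted tree or has exactly one cycle. Write $e^{\mathrm i\theta(c)}$ for the holonomy of a cycle $c$, the product of the phases along it. The determinantal measure on MTSFs [Forman, 1993; Kenyon, 2011, 2019] is
$$\mu(F)=\frac{q^{\#\text{trees}(F)}}{\det(\Delta+q\mathbb I)}\prod_{e\in F}w_e\prod_{\text{cycles }c\text{ of }F}\big(2-2\cos\theta(c)\big).\tag{1}$$
Fanuel and Bardenet [2022] showed that a few samples from (1) sparsify $\Delta+q\mathbb I$.

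They draw these samples with CyclePopping [Kassel and Kenyon, 2017], a loop-erased random walk that keeps each cycle it closes with probability $1-\cos\theta(c)$. This is only possible if every cycle is *weakly inconsistent*, meaning that $\cos\theta(c)\ge0$. With $D$ the degree matrix, the expected number of steps is then [Fanuel and Bardenet, 2024]
$$\tau=\operatorname{Tr}\big((\Delta+q\mathbb I)^{-1}(D+q\mathbb I)\big).\tag{2}$$

The condition is restrictive. It fails for every unbalanced signed graph, and for every nontrivial uniform magnetic field on a large enough grid. In angular synchronization, one outlier can break it. Fanuel and Bardenet [2022] leave open the extension to *strongly inconsistent* cycles, those with $\cos\theta(c)<0$. They cap the probabilities at $1$ and correct by importance sampling, which gives only asymptotic guarantees.

We solve this problem.

**Theorem 1 (Exact sampling for every connection).** *There is a random-walk algorithm that, for every connection and every $q\geq 0$ with $\Delta+q\mathbb I$ nonsingular, returns an MTSF with law exactly (1) in expected time*
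$$O\big(\tau\log(2+K)\big).$$
*The implied constant is universal, and $K\le n/3$ is the expected number of strongly inconsistent cycles in the output of capped CyclePopping.*

For unit weights, $\tau\le n+2m/q$. If the spectrum of $(D+q\mathbb I)^{-1}(\Delta+q\mathbb I)$ is bounded away from zero, then $\tau=O(n)$, and a sample takes $O(n\log n)$ steps however dense the graph is. The algorithm needs to know neither $\tau$ nor $K$.

### 1.1 Outline of the paper and contributions

Section 2 reviews earlier samplers. Section 3 deduces Theorem 1 from a statement about general cycle weights, Theorem 2.

**An exact sampler.** In Section 4, we colour some cycles red and some blue, so that capped CyclePopping samples the forest exactly once the red cycles are given. Adding red cycles can only remove blue ones, which allows coupling from the past.

**Coalescence is fast.** Section 5 contains our main technical result. The coupling coalesces at an exponential rate that does not depend on the graph, the connection or $q$.

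**Consequences and barriers.** Section 6 applies the sampler to sparsification and to random permutations. It also shows that the bound $2$ on cycle weights cannot be replaced by an arbitrary constant, unless $\mathrm{NP}=\mathrm{RP}$.

### 1.2 Limitations

We do not know whether the logarithm in Theorem 1 is needed. As with Wilson's algorithm, $\tau$ can be much larger than $m$. Our constants are not optimized, although the algorithm does not use them, and we report no experiments.

### 1.3 Notations

A set of cycles used in place of a node set stands for the union of its nodes. A cycle $c$ *meets* a node set $S$, written $c\sim S$, if it has a node in $S$. We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$, and we drop the braces around singletons. A random-walk step, an arithmetic operation and a biased coin flip each cost one unit of time. For weighted graphs, unit-cost steps are available after building alias tables in linear time.

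## 2 Related work

Kassel and Kenyon [2017] extended the algorithm of Wilson [1996] to oriented cycle weights in $[0,1]$. They point out that it fails for larger weights, and refer for that case to the algebraic sampler of Hough et al. [2006], which costs $O(mn^2)$ here. Weights in $[0,1]$ are also assumed in the analysis of Fanuel and Bardenet [2024]. Jaquard et al. [2024] build unbiased smoothing estimators from MTSFs, and resort to importance sampling beyond weak inconsistency. For signed graphs, Sun and Zhang [2026] use a loop-erased walk that keeps negative cycles, which corresponds to capped weights. Basis-exchange chains [Anari et al., 2021] apply to general determinantal measures, but their samples are approximate. We know of no earlier exact Wilson-type sampler for general connections.

Several ingredients of our algorithm are classical. Splitting a weight into colours and resampling one colour is the idea of Chayes and Machta [1998], and our update also resembles the field dynamics of Chen et al. [2021]. Coupling from the past is due to Propp and Wilson [1996], and we use the anti-monotone version of Häggström and Nelander [1998].

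In the analysis, we count chains of ancestors, as Fernández et al. [2002] do for exclusion processes. Their method needs a subcritical first moment, which is not available here. Our proof obtains a uniform gain over that estimate. It uses void probabilities in a role similar to that of Shearer's polynomials in Kolipaka and Szegedy [2011].

## 3 Forests with general cycle weights

Let $V$ be a set of $n$ nodes, and let $r\notin V$ be a root. Each node has finitely many outgoing *arcs* $e$, ending in $V\cup\{r\}$, with probabilities $p(e)>0$ that sum to $1$. Loops and parallel arcs are allowed. A random-walk step at $v$ draws one of these arcs.

Let $\mathcal C$ be the finite set of directed cycles without repeated nodes, including those of length $1$ and $2$. A *configuration* $F$ on $U\subseteq V$ selects one outgoing arc at each node of $U$. Its cycles lie in $U$ and are node-disjoint. For $b:\mathcal C\to\mathbb R$, put
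$$Z_b(U)=\sum_{F\text{ on }U}\ \prod_{e\in F}p(e)\prod_{\text{cycles }c\text{ of }F}b(c).$$

**Assumption 1.** The cycle weights $a:\mathcal C\to[0,2]$ satisfy $Z_a(V)>0$.

Restricting a configuration shows that $Z_a(U)>0$ for all $U$. Let $\mu_a$ be the law on configurations on $V$ that is proportional to the summands of $Z_a(V)$. Define
$$\alpha=a\wedge1,\qquad\beta=(a-1)_+,\qquad\tau=\sum_{v\in V}\frac{Z_a(V\setminus v)}{Z_a(V)}.\tag{3}$$
Then $a=\alpha+\beta$ and $0\le\beta\le\alpha\le1$. Let $K$ be the expected number of cycles with $a(c)>1$ under the capped law $\mu_\alpha$.

**Theorem 2 (Cycle weights up to two).** *Under Assumption 1, the algorithm of Section 4.3 terminates almost surely and its output has law $\mu_a$. On average, it takes at most*
$$\tau\big(4+C\log(1+K)\big)$$
*random-walk steps, for a universal constant $C$. If $a(c)$ can be evaluated in time linear in the length of $c$, its expected running time is $O(\tau\log(2+K))$.*

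The interval $[0,2]$ is what determinantal measures require. To see this, let $M$ be a complex matrix of full column rank, with columns indexed by $V$ and at most two nonzero entries per row. For each entry $M_{ev}\ne0$, create an arc out of $v$ with probability $|M_{ev}|^2/(M^*M)_{vv}$. It ends at the other nonzero column of row $e$, or at $r$ if there is none. For a cycle $c$ through nodes $v_1,\dots,v_k,v_{k+1}=v_1$ and rows $e_1,\dots,e_k$, set
$$x=\prod_iM_{e_iv_i},\qquad y=\prod_i(-M_{e_iv_{i+1}}),\qquad a(c)=\frac{|x-y|^2}{|x|^2+|y|^2}\in[0,2].$$

**Proposition 1 (Volume sampling).** *These weights satisfy Assumption 1. Under $\mu_a$, the set of rows used equals a given set $S$ of $n$ rows with probability $|\det M_{S:}|^2/\det(M^*M)$. Moreover,*
$$\tau=\sum_v(M^*M)_{vv}\,\big((M^*M)^{-1}\big)_{vv}.$$

*Proof.* A configuration that uses a row twice contains a backtrack. Backtracks have $x=y$, so such a configuration has weight zero.

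View rows as edges and half-edges. Suppose that $\det M_{S:}\ne0$, or that $S$ is the row set of a configuration. Then each component of $S$ has as many rows as nodes. It is therefore a tree with one half-edge, or it has one cycle and no half-edge. A component of the first kind comes from one choice of arcs. A component of the second kind comes from two, which differ by the orientation of the cycle.

Expand the determinant at the leaves. Each arc outside the cycles contributes $|M_{ev}|^2$ to $|\det M_{S:}|^2$. Each cycle contributes $|x-y|^2=a(c)|x|^2+a(c)|y|^2$, which is the sum over its two orientations. Hence the configurations with row set $S$ have total weight $|\det M_{S:}|^2/\prod_v(M^*M)_{vv}$.

The same argument applies to the columns in any $U\subseteq V$. The Cauchy–Binet formula then gives
$$Z_a(U)=\det\big((M^*M)_{UU}\big)\Big/\prod_{v\in U}(M^*M)_{vv},$$
and Cramer's rule gives $\tau$. ∎

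*Proof of Theorem 1, given Theorem 2.* Let $M$ have the rows $\sqrt{w_{uv}}(\mathbf e_u-\phi_{uv}\mathbf e_v)^*$ and $\sqrt q\,\mathbf e_v^*$. Then $M^*M=\Delta+q\mathbb I$ and $a(c)=1-\cos\theta(c)$. Proposition 1 identifies the law of the rows with (1), the half-edges marking the roots. It also identifies $\tau$ with (2). ∎

## 4 Sampling with strongly inconsistent cycles

### 4.1 Capped CyclePopping with a boundary

Give each node an infinite stack of independent *cards*, each showing an outgoing arc drawn from $p$. An *indexed cycle* is a cycle $c$ together with one stack position at each of its nodes. Every indexed cycle receives an independent *mark*:

- *pop*, with probability $1-\alpha(c)$;
- *plain*, with probability $\alpha(c)-\beta(c)$;
- *active*, with probability $\beta(c)$.

We call one such collection of cards and marks a *round*. Cards and marks are generated when first read, and then stored.

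Given a boundary $S\subseteq V$, look at the top cards of the nodes outside $S$. As long as they show a cycle marked pop, discard the cards of that cycle. Let $F(S)$ be the final configuration on $V\setminus S$, with the marks of its cycles. Let $L(S)$ be its set of active cycles, and write $L=L(\emptyset)$.

This is carried out by loop-erased walks. A walk starts at an unfinished node and erases the cycles marked pop. It stops at $r$, at $S$, at a finished node, or on closing a cycle with another mark. The nodes of its path are then finished. The time is linear in the number of cards read, plus $O(n)$.

**Lemma 1.** *Almost surely, for all $S\subseteq V$, the procedure terminates and its result does not depend on the order of the pops. Furthermore:*

1. *The probability that $F(S)$ is a given marked configuration $F$ is*
$$\frac1{Z_\alpha(V\setminus S)}\prod_{e\in F}p(e)\prod_{c\text{ plain}}\big(\alpha(c)-\beta(c)\big)\prod_{c\text{ active}}\beta(c).$$
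2. *Each $c\in L$ has a random node set $\Lambda(c)$, containing the nodes of $c$, such that for all $S$,*
$$L(S)=\{c\in L:\Lambda(c)\cap S=\emptyset\}.\tag{P1}$$
3. *Every card read with some boundary is also read with the empty boundary. The expected number of these cards is at most $2\tau$.*

The proof, in Appendix A, builds on the stack arguments of Wilson [1996] and Kassel and Kenyon [2017].

For a set $J$ of cycles, put $\rho(J)=\Pr(J\subseteq L)$. The product form in part 1 implies that, whenever $\rho(J)>0$,
$$\text{conditionally on }J\subseteq L,\text{ the set }L\setminus J\text{ has the unconditional law of }L(J).\tag{P2}$$
Active cycles have $a(c)>1$, so $\sum_c\rho(c)\le K$.

### 4.2 Red and blue cycles

Draw $F\sim\mu_a$. Independently colour each of its cycles plain, red or blue, with probabilities proportional to $\alpha(c)-\beta(c)$, $\beta(c)$ and $\beta(c)$. These three numbers sum to $a(c)$. Let $\pi$ be the law of the set $R$ of red cycles.

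By Lemma 1, given $R$, the rest of the coloured configuration has the law of $F(R)$, with blue in place of active. Thus, if $R\sim\pi$ is independent of the round,
$$R\cup F(R)\ \text{ has law }\mu_a.\tag{4}$$
Moreover, $(R,L(R))$ has the joint law of the red and blue cycles. Two updates therefore preserve $\pi$:

- **Swap.** Replace $R$ by $L(R)$. This exchanges red and blue.
- **Recolour.** Keep each cycle of $R\cup L(R)$ independently with probability $1/2$. This redraws the two colours.

### 4.3 Coupling from the past

A *block of length $T$* uses independent rounds $0,\dots,T$, with associated objects $L_t$ and $\Lambda_t$. It performs one swap followed by $T$ recolourings.

A cycle $c$ produced in round $i$ gets the label $(c,i)$. For $t\ge\max(i,1)$, an independent fair coin $\xi_t(c,i)$ decides whether it is kept at time $t$. Let $\operatorname{keep}_t$ remove from a set of labelled cycles those whose coin $\xi_t$ shows tails. The block maps $R$ to $\Phi(R)=R_T$, with labels forgotten, where
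$$R_0=L_0(R),\qquad R_t=\operatorname{keep}_t\big(R_{t-1}\cup L_t(R_{t-1})\big).$$

With the same cards, marks and coins, define $R_0^-=\emptyset$, $R_0^+=L_0$, and
$$R_t^-=\operatorname{keep}_t\big(R_{t-1}^-\cup L_t(R_{t-1}^+)\big),\qquad R_t^+=\operatorname{keep}_t\big(R_{t-1}^+\cup L_t(R_{t-1}^-)\big).\tag{5}$$
Cycles in $R_t^+$ may overlap, which is harmless for a boundary. By (P1), $L_t(S)$ decreases with $S$. Induction gives $R_t^-\subseteq R_t\subseteq R_t^+$ for every input $R$. We say that the block *coalesces* if $R_T^-=R_T^+$. In that case $\Phi$ is constant.

**Algorithm.**

1. For $j=0,1,2,\dots$, run (5) on an independent block $\Phi_j$ of length $2^j-1$. Stop at the first index $j_*$ whose block coalesces, and let $R$ be its constant value.
2. For $j=j_*-1,\dots,0$, replace $R$ by $\Phi_j(R)$, reusing the randomness of block $j$.
3. Compute $F(R)$ with a new round, and output $R\cup F(R)$.

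If all cycles are weakly inconsistent, then $j_*=0$ and $R=\emptyset$, so the last step is ordinary CyclePopping.

**Theorem 3 (Coalescence).** *Under Assumption 1, for every $T\ge0$,*
$$\Pr(R_T^-\ne R_T^+)\le250\,K\,e^{-T/202}.$$

*Proof of Theorem 2, given Theorem 3.* For $j\ge1$, the event $j_*\ge j$ requires that block $j-1$ does not coalesce. Hence
$$\Pr(j_*\ge j)\le1\wedge\big(250K\,e^{-(2^{j-1}-1)/202}\big),\tag{6}$$
and $j_*$ is almost surely finite.

Let $R'\sim\pi$ be independent of all blocks. For each $j$, the set $\Phi_0\circ\dots\circ\Phi_j(R')$ has law $\pi$. On the event $j_*\le j$, it equals the result of step 2. Letting $j\to\infty$ shows that this result has law $\pi$. Correctness follows from (4).

The event $j_*\ge j$ is independent of block $j$. By Lemma 1, all uses of a round read only cards that the empty boundary would read. The expected number of random-walk steps is therefore at most
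$$2\tau\Big(2+\sum_{j\ge1}2^j\Pr(j_*\ge j)\Big).$$
By (6), the sum is $O(K)$ for $K\le1$ and $O(\log(1+K))$ for $K\ge1$.

For the running time, each round is used with at most three boundaries. A round adds cycles of total length at most $n$ to $R^+$, and each recolouring keeps half of the total length on average. Maintaining the sets thus costs $O(n)$ per round in expectation. Finally, $n\le2\tau$, because the empty boundary reads at least one card per node. ∎

## 5 A coalescence bound at criticality

### 5.1 Proof outline

In this section, $c$ and $d$ range over cycles with $\rho>0$, and $\mathbb E_c$ is the expectation conditional on $c\in L$.

A disagreement at time $T$ can be traced back along a chain of cycles, each of which blocks the next. Counting all chains leads to the matrix
$$A_0(c,d)=\sqrt{\rho(c)\rho(d)}\ \mathbb E_c\big[1\{d\sim\Lambda(c)\}\big].$$
Its spectral radius can equal $1$, as it does for a graph made of one directed cycle of weight $2$. A new cycle also survives exactly one recolouring on average. This count therefore gives no decay.

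We count only the longest chains, into which no cycle can be inserted. Roughly speaking, if blocking is likely, then either an insertion is often possible, or two blocking cycles are often present together. The first case reduces the count directly. The second creates slack in an inequality for void probabilities, Lemma 2(3). Lemma 3 turns this alternative into a uniform spectral bound.

### 5.2 Void probabilities

For a node set $S$ and a cycle $d$, define
$$\begin{aligned}s(S)&=\Pr(\text{some cycle of }L\text{ meets }S),\\ s_0(S,d)&=\Pr(\text{some cycle of }L(d)\text{ meets }S),\\ s_1(S,d)&=\Pr(\text{some cycle of }L\setminus L(d)\text{ meets }S).\end{aligned}$$
These deterministic functions satisfy
$$s_0\le s\le s_0+s_1.\tag{7}$$
Put $h(J)=\Pr(L(J)=\emptyset)$. By (P1), $h$ increases with $J$. By (P2),
$$\Pr(L=J)=\rho(J)h(J),\qquad\rho(J)\Pr(c\in L(J))=1\{c\notin J\}\,\rho(J\cup\{c\}).\tag{8}$$

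**Lemma 2.** *Properties (P1) and (P2) imply the following.*

1. *The matrix $A_0$ is symmetric.*
2. *If $s(S)\le1/2$, then $\sum_{d\sim S}\rho(d)\le2s(S)$.*
3. *For every $c$,*
$$\mathbb E_c\sum_{d\sim\Lambda(c)}\rho(d)h(d)\Big(1+\tfrac12s_0(\Lambda(c),d)\Big)\le h(c).$$

*Proof.* (1) For $c\ne d$, (P1) and (8) give
$$\sqrt{\rho(c)\rho(d)}\,A_0(c,d)=\rho(d)\big(\rho(c)-\Pr(c\in L(d))\big)=\rho(c)\rho(d)-\rho(\{c,d\}).$$

(2) By (P2), the probability that exactly one cycle of $L$ meets $S$ is $\sum_{d\sim S}\rho(d)(1-s_0(S,d))$. This is at most $s(S)$, while $1-s_0(S,d)\ge1/2$ by (7).

(3) Let $g(S)$ be the probability that every cycle of $L$ meets $S$. Inclusion–exclusion gives $g(S)=\sum_J(-1)^{|J|}\rho(J)$, where the sum is over sets $J$ of cycles that avoid $S$. Using (P1), then (8), then inclusion–exclusion again,
$$\begin{aligned}\rho(c)\,\mathbb E_c\,g(\Lambda(c))&=\sum_J(-1)^{|J|}\rho(J)\Pr(c\in L(J))\\&=\sum_{J\not\ni c}(-1)^{|J|}\rho(J\cup\{c\})\\&=\Pr(L=\{c\})=\rho(c)h(c).\end{aligned}$$
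Thus $\mathbb E_c\,g(\Lambda(c))=h(c)$.

To bound $g$ from below, retain only the outcomes in which $L$ has one or two cycles. Since $h(\{d,d'\})\ge h(d)$, (8) yields
$$\begin{aligned}g(S)&\ge\sum_{d\sim S}\rho(d)h(d)+\frac12\sum_{\substack{d,d'\sim S\\d\ne d'}}\rho(\{d,d'\})\,h(d)\\&=\sum_{d\sim S}\rho(d)h(d)\Big(1+\frac12\sum_{d'\sim S}\Pr(d'\in L(d))\Big).\end{aligned}$$
The inner sum is at least $s_0(S,d)$. Take $S=\Lambda(c)$ and apply $\mathbb E_c$. ∎

### 5.3 A uniform spectral bound

The longest chains will be counted by the nonnegative matrix
$$A(c,d)=\sqrt{\rho(c)\rho(d)}\ \mathbb E_c\Big[1\{d\sim\Lambda(c)\}\Big(1-\tfrac14s_1(\Lambda(c),d)\Big)\Big],$$
which need not be symmetric.

**Lemma 3.** *For every real vector $f$, we have $f^\top Af\le0.986\,\|f\|_2^2$.*

*Proof.* Assume first that $h(c)>0$ for all $c$. Define
$$\kappa(c,d)=\begin{cases}32/33&\text{if }h(d)>h(c),\\1&\text{if }h(d)=h(c),\\33/32&\text{if }h(d)<h(c),\end{cases}\qquad\omega(c,d)=\kappa(c,d)\,\frac{\sqrt{\rho(d)}\,h(d)}{\sqrt{\rho(c)}\,h(c)}.$$
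Since $\omega(c,d)\omega(d,c)=1$, we have
$$2f(c)f(d)\le\omega(c,d)f(c)^2+\omega(d,c)f(d)^2.$$
Also, $A(d,c)\le A_0(d,c)=A_0(c,d)$. It follows that $f^\top Af\le\sum_c\lambda(c)f(c)^2$, where
$$\lambda(c)=\sum_d\frac{A(c,d)+A_0(c,d)}2\,\omega(c,d)=\mathbb E_c\sum_{d\sim\Lambda(c)}\frac{\rho(d)h(d)}{h(c)}\,\kappa(c,d)\Big(1-\frac{s_1}8\Big).\tag{9}$$
Here and below, $s$, $s_0$ and $s_1$ are evaluated at $\Lambda(c)$ and $d$.

We claim that
$$\kappa(c,d)\Big(1-\frac{s_1}8\Big)\le\frac{32}{33}\Big(1+\frac{s_0}2\Big)+1\{h(d)\le h(c)\}\,\frac{(1-2s)_+}{16}.\tag{10}$$
This is immediate if $h(d)>h(c)$. Otherwise, use $\frac{33}{32}-\frac{32}{33}<\frac1{16}$ and (7) to get
$$\frac{33}{32}\Big(1-\frac{s_1}8\Big)-\frac{32}{33}\Big(1+\frac{s_0}2\Big)\le\frac1{16}-\frac{s_0+s_1}8\le\frac{1-2s}{16}.$$

Substitute (10) into (9). By Lemma 2(3), the first term contributes at most $32/33$. The second term vanishes unless $s\le1/2$ and $h(d)/h(c)\le1$. By Lemma 2(2), it contributes at most
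$$\max_{0\le s\le1/2}\frac{2s(1-2s)}{16}=\frac1{64}.$$
Hence $\lambda(c)\le\frac{32}{33}+\frac1{64}<0.986$.

If $h$ vanishes somewhere, delete each cycle of $L$ independently with probability $\delta\in(0,1)$. The thinned family satisfies (P1) and (P2), with the same conditional laws for the sets $\Lambda(c)$, and its function $h$ is positive. Thinning multiplies $\rho(c)$ by $1-\delta$ and can only decrease $s_1$. Its matrix therefore satisfies $A^\delta\ge(1-\delta)A$ entrywise. Apply the first case to $A^\delta$ and $|f|$, and let $\delta\to0$. ∎

### 5.4 Proof of Theorem 3

A *chain* is a sequence $(c_0,t_0),\dots,(c_k,t_k)$ with $k\ge0$ and $0=t_0<\dots<t_k\le T$ such that, with $t_{k+1}=T+1$:

- $c_i\in L_{t_i}$ for all $i$;
- $c_{i-1}\sim\Lambda_{t_i}(c_i)$ for $i\ge1$;
- $\xi_t(c_i,t_i)$ shows heads whenever $\max(t_i,1)\le t<t_{i+1}$.

**A disagreement produces a chain.** Let $(c,i)\in R_t^+\setminus R_t^-$. All its coins up to time $t$ show heads. If $i\ge1$, then (5) forces $c\in L_i(R_{i-1}^-)$ and $c\notin L_i(R_{i-1}^+)$. By (P1), some member of $R_{i-1}^+\setminus R_{i-1}^-$ meets $\Lambda_i(c)$. Starting from $t=T$ and iterating until round $0$ is reached, we obtain a chain.

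**Longest chains admit no insertion.** If a chain exists, choose one with $k$ maximal. Put $\ell_i=t_i-t_{i-1}$ for $1\le i\le k$. Suppose that $\ell_i\ge2$, and let $t=t_i-1$. There is then no cycle $c'$ such that
$$c'\in L_t\setminus L_t(c_{i-1}),\qquad c'\sim\Lambda_{t_i}(c_i),\qquad\xi_t(c',t)\text{ shows heads}.\tag{11}$$
Indeed, the first condition gives $c_{i-1}\sim\Lambda_t(c')$, so inserting $(c',t)$ would make a longer chain.

**The union bound.** Fix $k$, the times and the cycles. The definition of a chain prescribes exactly $T$ coins. Condition on these coins and on the rounds $t_0,\dots,t_k$.

The rounds $t_i-1$ with $\ell_i\ge2$ are distinct from one another and from $t_0,\dots,t_k$. The events that (11) has no solution are thus conditionally independent. Each has probability at most $1-\frac12s_1(\Lambda_{t_i}(c_i),c_{i-1})$. The rounds $t_0,\dots,t_k$ are independent too, so
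$$\Pr(R_T^-\ne R_T^+)\le2^{-T}\sum_{k\ge0}\ \sum_{\substack{\ell_1,\dots,\ell_k\ge1\\\ell_1+\dots+\ell_k\le T}}\ \sum_{c_0,\dots,c_k}\rho(c_0)\prod_{i=1}^k\rho(c_i)\,Q_{\ell_i}(c_i,c_{i-1}),\tag{12}$$
where
$$Q_\ell(c,d)=\mathbb E_c\Big[1\{d\sim\Lambda(c)\}\Big(1-\tfrac12\,1\{\ell\ge2\}\,s_1(\Lambda(c),d)\Big)\Big].$$

**Summing over times.** Let $z=101/201$ and $\sigma=z/(1-z)=1.01$. In each term of (12), we have $2^{-T}\le(2z)^{-T}z^{\ell_1+\dots+\ell_k}$. After this substitution, drop the constraint on $\ell_1+\dots+\ell_k$. Since $z\ge1/2$,
$$\sum_{\ell\ge1}z^\ell\Big(1-\tfrac12\,1\{\ell\ge2\}\,s_1\Big)=\sigma\Big(1-\frac{zs_1}2\Big)\le\sigma\Big(1-\frac{s_1}4\Big).$$
With $f(c)=\sqrt{\rho(c)}$, we obtain
$$\Pr(R_T^-\ne R_T^+)\le(2z)^{-T}\sum_{k\ge0}\sigma^kf^\top A^kf.$$

By the Perron–Frobenius theorem and Lemma 3, the spectral radius of $A$ is at most $0.986$. Since $1-0.986\,\sigma>1/250$, the series $y=\sum_k\sigma^kA^kf$ converges. Lemma 3 also gives
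$$\tfrac1{250}\|y\|_2^2\le y^\top(\mathbb I-\sigma A)y=y^\top f\le\|y\|_2\|f\|_2.$$
Therefore $f^\top y\le250\|f\|_2^2\le250K$. To conclude, $(2z)^{-1}=1-\frac1{202}\le e^{-1/202}$. ∎

## 6 Consequences and barriers

### 6.1 Three use cases

**Sparsification and smoothing.** By Fanuel and Bardenet [2022, Theorem 1], averaging the Laplacians of $O(\epsilon^{-2}\log(n/\delta))$ independent MTSFs, with edges reweighted by inverse leverage scores, gives a matrix $\widetilde\Delta$ such that
$$(1-\epsilon)(\Delta+q\mathbb I)\preceq\widetilde\Delta+q\mathbb I\preceq(1+\epsilon)(\Delta+q\mathbb I)$$
with probability at least $1-\delta$. Theorem 1 supplies these forests for every connection, in expected time $O(\epsilon^{-2}\tau\log n\log(n/\delta))$ and without importance weights. Leverage scores still have to be obtained separately. Likewise, the unbiased estimator of Jaquard et al. [2024] can now be sampled by random walks for every connection.

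**$\mathrm{SU}(2)$-connections.** The corresponding measure of Kenyon [2011] gives an unoriented cycle the weight $2-\operatorname{Tr}\operatorname{hol}(c)$. Theorem 2 applies with $a(c)=1-\frac12\operatorname{Tr}\operatorname{hol}(c)\in[0,2]$.

**Random permutations.** Let $H$ be a nonnegative $n\times n$ matrix with $H_{vv}>0$ and $H_{vv}\ge\sum_{u\ne v}H_{vu}$ for all $v$. For comparison with the next result, Jerrum et al. [2004] sample weighted permutations approximately, in polynomial time, for all nonnegative matrices.

**Corollary 1.** *After linear-time preprocessing, a permutation $\varsigma$ with probability exactly $\prod_vH_{v\varsigma(v)}/\operatorname{per}H$ can be drawn in expected time $O(n\log n)$.*

*Proof.* For $u\neq v$, give the arc from $v$ to $u$ probability $H_{vu}/H_{vv}$, and send the remaining mass to $r$. Take $a\equiv2$. Then $\tau\le n$, $\alpha=\beta=1$, and $Z_\alpha(U)=1$ for all $U$. Consequently, $\pi(R)$ is proportional to the product of the arc probabilities in $R$. Return the permutation whose nontrivial cycles are the set $R$ obtained in step 2. ∎

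### 6.2 Barriers

The sampler never tests for weak inconsistency, and it does use the size of the cycle weights. The next result explains why both features matter.

**Proposition 2.**

1. *For angles given as rational multiples of $\pi$, deciding whether all cycles are weakly inconsistent is coNP-complete.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm samples $\mu_a$ for all efficiently computable weights $a:\mathcal C\to[1,34]$ in expected time polynomial in the input size and $\tau$.*

*Proof.* (1) A strongly inconsistent cycle is a certificate for the complement. For hardness, we reduce from directed Hamiltonicity. We may assume that there are no opposite arcs, by splitting each node into an entry node and an exit node.

Put the angle $\pi/(2n-1)$ along each arc. A cycle of the underlying graph has $|\theta(c)|=k\pi/(2n-1)$ for an integer $k\le n$. It is strongly inconsistent exactly when $k=n$, that is, when it is a directed Hamiltonian cycle.

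(2) Given a cubic graph, take its edges as nodes. For each vertex, add a directed triangle through its three edges, with probability $1/2$ on each arc. Give these triangles the weight $1+8\lambda$, and give all other cycles the weight $1$. Then $\tau\le n$.

In a sample from $\mu_a$, select each of these triangles that is present, independently with probability $8\lambda/(1+8\lambda)$. The selected vertices form an independent set $I$, with probability proportional to $\lambda^{|I|}$. A sampler would thus handle every $\lambda\le33/8$. The usual telescoping product in $\lambda$ would then give a fully polynomial randomized approximation scheme for $\sum_I(33/8)^{|I|}$. On cubic graphs, no such scheme exists for any fixed $\lambda>4$ unless $\mathrm{NP}=\mathrm{RP}$ [Sly and Sun, 2014]. ∎

**Remark (The factor $\tau$).** A standard perturbation argument shows that $\tau$ cannot be improved when there are no arcs to $r$, as for $q=0$. Consider a sampler that is exact for every $p$ and learns about $p$ only through random-walk steps. Let $N_v$ be the number of steps it takes at $v$.

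Redirect each step at $v$ to $r$ with probability $\varepsilon$. The output can contain the new arc only if a redirection was observed, which has probability at most $\varepsilon\,\mathbb EN_v$. Exactness requires that it do so with probability
$$\frac{\varepsilon Z_a(V\setminus v)}{(1-\varepsilon)Z_a(V)+\varepsilon Z_a(V\setminus v)}.$$
Letting $\varepsilon\to0$ and summing over $v$ gives $\sum_v\mathbb EN_v\ge\tau$. In this model, Theorem 2 is optimal on each such input up to its logarithmic factor.

## 7 Discussion

Weak inconsistency is not needed for exact sampling of MTSFs by random walks. A run of CyclePopping can give an oriented cycle a weight of at most $1$. Two colours reach the weight $2$ that determinantal measures require, and they equilibrate in logarithmically many rounds on every graph.

Two questions remain. The first is whether expected time $O(\tau)$ is attainable, since late rounds explore the whole graph to resolve only a few disagreements. The second concerns general unitary connections of higher rank, whose determinantal weights are not of the form studied here.

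## Appendix A. Deferred proof of Lemma 1

Fix $S$ and put $U=V\setminus S$.

**Termination.** Choose a configuration $F_0$ on $U$ of positive $\alpha$-weight. Each step of the walk reads a new card. Whatever the past, with probability bounded below, the next $3n$ cards agree with $F_0$. In that case, either the current walk stops or it goes twice around a cycle $c$ of $F_0$.

When the walk reaches $c$, let $y$ be the earliest node of its current path that lies on $c$. During the first lap, the path is cut back to $y$. One lap later, the walk closes $c$ itself, and stops with probability $\alpha(c)>0$. Each walk therefore stops almost surely.

**Order of the pops.** Distinct visible cycles are node-disjoint, so a visible cycle stays visible until it is popped. Take a finite sequence of pops after which no pop is possible. Any pop that is initially possible occurs in this sequence, and can be moved to its front. By induction, every legal sequence extends to a reordering of this one. The popped set and the final configuration are thus unique.

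**Part 1.** Call a finite set $\Pi$ of indexed cycles in $U$ *admissible* if it can be ordered so that each member occupies the top remaining stack positions at its nodes. Let $w(\Pi)$ be the product of $(1-\alpha(c))\prod_{e\in c}p(e)$ over its members.

The event that the popped set is $\Pi$ and the final marked configuration is $F$ prescribes distinct cards and marks, and nothing else. Its probability is $w(\Pi)$ times the product of arc and cycle weights in part 1. Summing over $\Pi$ and $F$ gives
$$Z_\alpha(U)\sum_{\Pi\text{ admissible in }U}w(\Pi)=1,\tag{13}$$
which proves part 1.

**Part 2.** A sequence of pops that is legal with boundary $S$ is also legal with the empty boundary. Hence $L(S)\subseteq L$, and every card read with boundary $S$ is read with the empty boundary.

Consider the indexed cycles popped or kept with the empty boundary. Each card belongs to at most one of them. Call one a *predecessor* of another if, at a common node, its card lies higher in the stack. For $c\in L$, let $\Lambda(c)$ consist of the nodes of $c$ and of all its iterated predecessors.

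Suppose that $\Lambda(c)$ avoids $S$. The iterated predecessors, in their original order, form a legal sequence for $S$ that uncovers $c$. Since $c$ is never popped, $c\in L(S)$. Conversely, if $c\in L(S)$, then every iterated predecessor of $c$ was popped in the run with boundary $S$. Thus $\Lambda(c)$ avoids $S$.

**Part 3.** It remains to bound the number $N_v$ of cards read at $v$ with the empty boundary. Start the first walk at $v$. Whenever the card at $v$ is popped, the path is reduced to $v$ and the process restarts with fresh randomness. Once this walk stops, $v$ is finished. So $N_v$ is geometric.

For $b:\mathcal C\to[0,2]$, put
$$E(b)=\sum_\gamma p(\gamma)\prod_{c\text{ erased along }\gamma}\big(1-b(c)\big).$$
The sum is over walks $\gamma$ from $v$ up to their first return to $v$, and $p(\gamma)$ is the product of their arc probabilities. The product is over all cycles removed by chronological loop erasure, with multiplicity and including the last one.

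Then $\Pr(N_v=1)=1-E(\alpha)$. The event $N_v=1$ also says that the popped set avoids $v$. By (13) for $V\setminus v$, its probability is $Z_\alpha(V)/Z_\alpha(V\setminus v)$. This argument applies to $b=\alpha$ and to every $b\in(0,1)^{\mathcal C}$, and gives
$$Z_b(V)=Z_b(V\setminus v)\big(1-E(b)\big).\tag{14}$$

Since $\sum_\gamma p(\gamma)\le1$, both sides of (14) are power series in the variables $1-b(c)$ that converge absolutely on $[-1,1]^{\mathcal C}$. They agree on an open set, so they have the same coefficients. Hence (14) holds for $b=a$ too.

For every walk $\gamma$,
$$1-\prod_c\big(1-a(c)\big)\le2\Big(1-\prod_c\big(1-\alpha(c)\big)\Big).$$
Indeed, if every erased cycle has $a(c)\le1$, the two products coincide and lie in $[0,1]$. Otherwise the right side equals $2$, and the left side is at most $2$. Averaging over $\gamma$, and adding the probability of no return, gives $1-E(a)\le2(1-E(\alpha))$. By (14),
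$$\mathbb EN_v=\frac1{1-E(\alpha)}\le\frac2{1-E(a)}=\frac{2Z_a(V\setminus v)}{Z_a(V)}.$$
Summing over $v$ completes the proof. ∎

## References

- N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant and T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. *STOC*, 2021.
- L. Chayes and J. Machta. Graphical representations and cluster algorithms II. *Physica A* 254, 1998.
- X. Chen, W. Feng, Y. Yin and X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. *FOCS*, 2021.
- M. Fanuel and R. Bardenet. Sparsification of the regularized magnetic Laplacian with multi-type spanning forests. arXiv:2208.14797, 2022.
- M. Fanuel and R. Bardenet. On the number of steps of CyclePopping in weakly inconsistent U(1)-connection graphs. arXiv:2404.14803, 2024.
- R. Fernández, P. A. Ferrari and N. L. Garcia. Perfect simulation for interacting point processes, loss networks and Ising models. *Stochastic Process. Appl.* 102, 2002.
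- R. Forman. Determinants of Laplacians on graphs. *Topology* 32, 1993.
- O. Häggström and K. Nelander. Exact sampling from anti-monotone systems. *Statist. Neerlandica* 52, 1998.
- J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probab. Surveys* 3, 2006.
- H. Jaquard, P.-O. Amblard, S. Barthelmé and N. Tremblay. Random multi-type spanning forests for synchronization on sparse graphs. arXiv:2403.19300, 2024.
- M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 2004.
- A. Kassel and R. Kenyon. Random curves on surfaces induced from the Laplacian determinant. *Ann. Probab.* 45, 2017.
- R. Kenyon. Spanning forests and the vector bundle Laplacian. *Ann. Probab.* 39, 2011.
- R. Kenyon. Determinantal spanning forests on planar graphs. *Ann. Probab.* 47, 2019.
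- K. Kolipaka and M. Szegedy. Moser and Tardos meet Lovász. *STOC*, 2011.
- J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9, 1996.
- A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.* 42, 2014.
- H. Sun and Z. Zhang. Fast estimation for forest matrix of signed graphs. arXiv:2606.26608, 2026.
- D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.
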